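# Trivialization of the full Oblique Procrustes Problem: a Tracy–Widom law for the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the noise level at which a random Oblique Procrustes Problem, taken with all of its $N$ columns, loses its last spurious local minimum. The threshold variance is asymptotic to an explicit multiple of $(\ln N/N)^{1/3}$ and has Tracy–Widom fluctuations. The mean number of minima misses this threshold: it stays exponentially large up to a variance of order one, and we compute its growth rate.

## 1 Introduction

Factor analysis leads to the following least-square problem on a product of spheres.

**Oblique Procrustes Problem** [1]: *Given an $M\times N$ matrix $A$ and an $M\times K$ matrix $B$, minimize*

$$H(X)=\frac12\|AX-B\|_F^2=\frac12\sum_{j=1}^K\|A\mathbf x_j-\mathbf b_j\|^2 \tag{1}$$

*over the $N\times K$ matrices $X$ whose columns satisfy $\|\mathbf x_j\|^2=N$.*

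The standard case is $K=N$. With $W=A^TA$, the matrix $X$ is stationary when each column solves

$$(W-\lambda)\mathbf x=A^T\mathbf b,\qquad \|\mathbf x\|^2=N, \tag{2}$$

with its own real Lagrange multiplier $\lambda$.

Fyodorov and Tublin [3, 4] introduced a random version of this problem and studied a single column. They computed the mean number of solutions of (2) by the Kac–Rice method. It falls to two as the noise variance $\sigma^2$ passes through the "edge" scale $N^{-1/3}$.

This "topology trivialization" was first described in [5] for a GOE quadratic form on a sphere. For that model, Kivimae [6] found the limit law of the low-lying critical values on the edge scale. Dembo and Zeitouni [7] found quenched and annealed large deviations of the optimal value. The Tracy–Widom distribution is known to enter formulas for *mean* numbers of minima [8]. Trivialization on a product of a fixed number of spheres is treated in [9], and gaps between mean and typical counts in other landscapes are discussed in [10].

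We ask when the matrix problem (1) itself becomes trivial. To our knowledge this has not been considered. The minimization splits over the columns, but the answer does not follow from the one-column results. A single bad column gives $H$ a spurious minimum, and all columns share the same $A$. We therefore need the probability of a rare event *at a fixed typical $A$*.

We use the model of [3]. The entries of $A$ are i.i.d. $\mathcal N(0,1/N)$ and $\mu=M/N>1$ is fixed. We take $B=\sigma\Xi$, where $\Xi$ has i.i.d. standard normal entries and is independent of $A$.

## 2 Qualitative considerations and counting at fixed $A$

Let $s_1<\dots<s_N$ be the eigenvalues of $W$. In its eigenbasis $A^T\mathbf b$ has coordinates $\sigma\sqrt{s_i}\,\xi_i$, with $\xi_i$ i.i.d. standard normal and independent of $A$. The solutions of (2) thus correspond to the real roots of

$$g(\lambda):=\sum_{i=1}^N\frac{s_i\xi_i^2}{(s_i-\lambda)^2}=\frac N{\sigma^2}. \tag{3}$$

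There is one root on each side of the spectrum. On each gap $(s_i,s_{i+1})$ the function $g$ is strictly convex. We call the gap *open* if the minimum of $g$ there is below $N/\sigma^2$. An open gap contains two roots, and for a given $\sigma$ the other gaps almost surely contain none.

The Hessian at a stationary point is the quadratic form $W-\lambda$ restricted to $\mathbf x^\perp$. For this form, the vector $(W-\lambda)^{-1}\mathbf x$ is orthogonal to $\mathbf x^\perp$ and has square $\sigma^2g'(\lambda)/2$. The index is therefore
$$\#\{i:s_i<\lambda\}-\mathbf 1\{g'(\lambda)<0\}.$$
So a column has a non-global local minimum exactly when its first gap is open, and then it has only one. This fact is classical [2].

Let $\mathcal N_{min}$ and $\mathcal N_{st}$ be the numbers of local minima and of stationary points of (1). Each is the product of the corresponding numbers for the columns. Writing $g_j$ for the function (3) of column $j$, define two thresholds by

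$$\frac N{\sigma_-^2}=\min_{j\le K}\ \min_{s_1<\lambda<s_2}g_j(\lambda),\qquad \frac N{\sigma_+^2}=\min_{j\le K}\ \min_{s_1<\lambda<s_N}g_j(\lambda).$$

The last spurious minimum disappears at $\sigma_-$. At $\sigma_+$ the number $\mathcal N_{st}$ drops to $2^K$, the least possible for a Morse function on a product of $K$ spheres.

For one column, put

$$q_-=\mathbb P(\text{the first gap is open}\mid A),\qquad q_+=\mathbb P(\text{some gap is open}\mid A).$$

Given $A$, the columns are independent. Hence $\log_2\mathcal N_{min}$ is conditionally binomial with parameters $(K,q_-)$, and

$$\mathbb P(\sigma_\pm\le\sigma\mid A)=(1-q_\pm)^K. \tag{4}$$

### 2.1 Asymptotic analysis

Let $\nu$ be the Marchenko–Pastur law, with density $\sqrt{(s-s_-)(s_+-s)}/(2\pi s)$ between the edges $s_\pm=(\sqrt\mu\pm1)^2$. Define

$$\ell_\pm=\frac{s_\pm^{2/3}}{\mu^{1/6}N^{2/3}},\qquad \chi_-=\frac{s_--s_1}{\ell_-},\qquad \chi_+=\frac{s_N-s_+}{\ell_+},\qquad w_\pm=\frac{\sigma^2}2\Big(\frac{\mu N}{s_\pm}\Big)^{1/3}.$$

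At each edge, the eigenvalues rescaled in this way converge to the GOE Airy point process [11, Theorems I.2.2 and I.2.3]. In particular $\chi_\pm$ converge in law to the Tracy–Widom distribution $TW_1$. The rescaled length of each outermost gap converges in law to an almost surely positive variable.

We write $O_P$ and $o_P$ for bounds in probability.

#### 2.1.1 Beyond the "edge" regime: a fluctuating number of minima

The edge regime of [3] corresponds to fixed $w_\pm$. For large $w_\pm$ an open gap is a rare event, with the following probability.

**Theorem 1.** *Suppose $N\sigma^6\to\infty$ and $N\sigma^8=O(1)$. Then*

$$\ln q_\pm=-\frac{w_\pm^3}{3}+w_\pm\chi_\pm+O_P(\ln w_\pm). \tag{5}$$

If in addition $w_-^3\le(3-\epsilon)\ln K$ for some fixed $\epsilon>0$, then $Kq_-\to\infty$ in probability. Concentration of the binomial law then gives

$$\ln\ln\mathcal N_{min}=\ln K-\frac{w_-^3}3+w_-\chi_-+O_P(\ln w_-).$$

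So the complexity $\ln\mathcal N_{min}$ is not self-averaging. It varies from sample to sample by the unbounded factor $e^{w_-\chi_-}$.

#### 2.1.2 "Threshold" regime: the last spurious minimum

Our main result locates both thresholds and gives their fluctuations.

**Theorem 2.** *Let $K\to\infty$ with $\ln K\le N^{1/4}$. Then*

$$\sigma_\pm^2=2\Big(\frac{3s_\pm\ln K}{\mu N}\Big)^{1/3}\left[1+\frac{\chi_\pm+o_P(1)}{(3\ln K)^{2/3}}\right]. \tag{6}$$

*In particular each threshold, centred and scaled as in (6), converges in law to $TW_1$.*

This covers $K=N$. The landscape becomes trivial in two separate steps, with $\sigma_+^2/\sigma_-^2\to(s_+/s_-)^{1/3}$. Each threshold is a maximum of $K$ conditionally independent variables, so one might expect a Gumbel law. Instead, to the accuracy of (6), the threshold does not depend on $\Xi$ and is determined by one extreme eigenvalue of $W$.

### 2.2 Large deviations and the mean number of stationary points

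Now fix $\sigma>0$, and put $\delta=\frac12\ln(1+\sigma^2)$ and $\lambda_\pm=\mu+1\pm2\sqrt\mu\cosh\delta$. The point $\lambda_-$ is the typical smallest multiplier found in [3]. Let

$$I(y)=\frac12\left|\int_{s_\pm}^{y}\frac{\sqrt{(s-s_-)(s-s_+)}}{s}\,ds\right|,$$

where the lower limit is $s_+$ for $y\ge s_+$ and $s_-$ for $0<y\le s_-$. Set $I(y)=\infty$ for $y\le0$.

**Theorem 3.** *Let $K/N\to\kappa\in(0,\infty)$. With probability tending to one, $\mathcal N_{min}=1$ and $\mathcal N_{st}=2^K$. However,*

$$\lim_{N\to\infty}\frac1N\ln\mathbb E\,\mathcal N_{min}=\max\{0,\ \kappa\ln2-I(\lambda_-)\}, \tag{7}$$

$$\lim_{N\to\infty}\frac1N\ln\mathbb E\,\mathcal N_{st}=\kappa\ln2+\max_{k=0,1,2,\dots}\{\kappa\ln(1+k)-kI(\lambda_+)\}. \tag{8}$$

A Kac–Rice computation for (1) would therefore place the threshold for minima at the positive noise level where $I(\lambda_-)=\kappa\ln2$, although the true threshold tends to zero.

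The mean (8) is carried by rare matrices with $k$ outlying eigenvalues, which open $k$ gaps in almost all columns at once. The optimal $k$ jumps whenever $I(\lambda_+)=\kappa\ln(1+1/k)$. This produces infinitely many first-order transitions, accumulating at $\sigma=0$.

## 3 Derivation of the results

In Sections 3.1–3.4 we fix an edge $s_*=s_\pm$ and drop the subscripts of $\ell,w,\chi,q$. A point near this edge is written $\lambda=s_*\pm\ell x$, so the extreme eigenvalue is at $x=\chi$. The definitions give

$$N\mu^{1/4}\ell^{3/2}=s_*,\qquad N\sigma^2\ell\sqrt\mu=2s_*w,\qquad 2wN\ell^2=s_*\sigma^2. \tag{9}$$

The hypotheses of Theorem 1 say that $w\to\infty$ and $w^4=O(N^{1/3})$.

### 3.1 Two lemmas

For $\operatorname{Im}z>0$, let $S(z)$ be the square root of $(z-s_-)(z-s_+)$ with positive imaginary part. Put

$$v_N(z)=\frac1N\sum_i\frac{s_i}{s_i-z},\qquad v(z)=\int\frac{s\,\nu(ds)}{s-z}=\frac{\mu+1-z+S(z)}2 .$$

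Since $w$ may grow arbitrarily slowly, we need a local law that loses no logarithm of $N$. The proof adapts the loop-equation method of Bourgade, Mody and Pain [12] to the Wishart density.

**Lemma 1.** *Fix $R\ge1$ and let $\mathcal D(\eta_0)=\{z:|\operatorname{Re}z-s_*|\le R\eta_0,\ \eta_0/2\le\operatorname{Im}z\le2\eta_0\}$. For $0<\eta_0\le1$,*

$$\mathbb E\sup_{\mathcal D(\eta_0)}|v_N-v|\le\frac{C_R}{N\eta_0}.$$

*Proof.* Take $z$ with $\eta=\operatorname{Im}z\le3$ and $|\operatorname{Re}z-s_*|\le(4R+1)\eta$. Put $\tilde v=v-S$ and

$$Q=v_N^2+(z-1-\mu)v_N+\mu=(v_N-v)(v_N-\tilde v).$$

The eigenvalue density is proportional to $\prod_{i<j}|s_i-s_j|\prod_is_i^{(M-N-1)/2}e^{-Ns_i/2}$. We integrate by parts along the vector field $f(s_i)=s_i/(s_i-z)$, which vanishes at $s_i=0$. We also use
$$\sum_{i\ne j}\frac{f(s_i)}{s_i-s_j}=-\frac z2\sum_{i\ne j}\frac1{(s_i-z)(s_j-z)}.$$
For a bounded smooth $F$ with bounded derivatives, this gives

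$$\mathbb E[QF]=-\frac z{N^2}\,\mathbb E\Big[F\sum_i\frac{s_i}{(s_i-z)^2}\Big]+\frac{2z}{N^2}\,\mathbb E\sum_i\frac{s_i}{s_i-z}\,\partial_iF. \tag{10}$$

Write $\Delta=|v_N-v|$ and $D=|v_N-\tilde v|$. The argument of $S$ is the average of $\arg(z-s_-)$ and $\arg(z-s_+)$, so it stays away from $0$ and $\pi$. Hence

$$D\ge\operatorname{Im}v_N+\tfrac12\operatorname{Im}S\ge\operatorname{Im}v_N+c|S|.$$

Together with $|D-\Delta|\le|S|$, this shows $D\asymp\Delta+|S|$.

Take $F=\bar Q$ in (10). We have
$$|\partial_iQ|\le\frac{|z|(\Delta+D)}{N|s_i-z|^2},\qquad \frac1N\sum_i\frac{s_i}{|s_i-z|^2}=\frac{\operatorname{Im}v_N}{\eta}\le\frac D\eta .$$
Therefore

$$\mathbb E|Q|^2\le\frac C{N\eta}\mathbb E[D|Q|]+\frac C{(N\eta)^2}\mathbb ED^2.$$

By Cauchy–Schwarz, $\mathbb E[\Delta^2D^2]\le C(N\eta)^{-2}\,\mathbb ED^2$. With $Y=\mathbb E\Delta^2$, Jensen's inequality gives $Y^2+|S|^2Y\le C(N\eta)^{-2}(Y+|S|^2)$. Thus $Y\le C(N\eta)^{-2}$.

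Finally, $|v_N-v|$ is subharmonic. Its supremum on $\mathcal D(\eta_0)$ is at most $C\eta_0^{-2}$ times its integral over the $\eta_0/4$-neighbourhood of that set, where the pointwise bound applies. ∎

On $\mathcal D(\ell)$ we have $\operatorname{Im}v=O(\ell^{1/2})$. Lemma 1 and (9) therefore give

$$N\ell\ \mathbb E\sup_{\mathcal D(\ell)}\operatorname{Im}v_N=O(1). \tag{11}$$

The second lemma reverses the Chernoff bound, at the cost of a square-root factor.

**Lemma 2.** *Let $\Gamma=\sum_{i\le N}c_i\xi_i^2$ with $c_i>0$, and let $a>0$. There is a $t>0$ such that*

$$\mathbb P(\Gamma<a)\ge\frac{e^{ta}\,\mathbb Ee^{-t\Gamma}}{1+2\sqrt{\pi ta}}.$$

*Proof.* The set $\{(\xi,r):\sqrt{\Gamma}<r\}$ is convex. Marginals of log-concave functions are log-concave [13], so $\varphi(r)=\ln\mathbb P(\Gamma<r^2)$ is concave on $r>0$. It is also smooth, with $\varphi'>0$.

Put $r_0=\sqrt a$ and $t=\varphi'(r_0)/(2r_0)$. Bounding $\varphi$ by its tangent at $r_0$, we get

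$$\mathbb Ee^{-t\Gamma}=\int_0^\infty2tr\,e^{-tr^2+\varphi(r)}dr\le e^{\varphi(r_0)-ta}\int_0^\infty2tr\,e^{-t(r-r_0)^2}dr.$$

The last integral is at most $1+2\sqrt{\pi ta}$. ∎

### 3.2 Upper bound in Theorem 1

Let $\rho_N$ be the mean eigenvalue density of $W$, of total mass $N$. By the exact Kac–Rice formula of [3] and [4, Eq. (17)], the mean density of roots of (3) at $\lambda>0$ is

$$p(\lambda)=\sqrt{\frac{N\lambda}{\pi\sinh\delta}}\;e^{-\frac{M+N-1}2\delta}\rho_N(\lambda)\int_{-\infty}^\infty e^{Nf_\lambda(\tau)}d\tau,\qquad f_\lambda(\tau)=\frac{\mu-1}2\tau-\lambda\frac{\cosh\tau-\cosh\delta}{2\sinh\delta}.$$

Since $f_\lambda''\le-\lambda/(2\sinh\delta)$, comparison with a Gaussian integral gives

$$p(\lambda)\le2e^{\delta/2}\rho_N(\lambda)e^{-N\Psi(\lambda)},\qquad\Psi(\lambda)=\frac{\mu+1}2\delta-\max_\tau f_\lambda(\tau). \tag{12}$$

The function $\Psi$ is concave, being a minimum of affine functions of $\lambda$. Put $h=\sinh\delta=\frac{\sigma^2}2(1+O(\sigma^2))$. The maximum is attained at $\sinh\tau=(\mu-1)h/\lambda$. Expanding in $h$, locally uniformly in $\lambda>0$, we find

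$$\Psi(\lambda)=h\frac{(\lambda-s_-)(s_+-\lambda)}{4\lambda}+h^3\Big[\frac{(\mu-1)^4}{48\lambda^3}+\frac\lambda{16}-\frac{\mu+1}{12}\Big]+O(h^5).$$

At $\lambda=s_*$ the square bracket equals $\mu/(3s_*)$. Using (9) and $N\sigma^8=O(1)$, we obtain for bounded $x$

$$N\Psi(s_*\pm\ell x)=\frac{w^3}3-wx+O(1),\qquad N\Psi(\mu+1)\ge cN\sigma^2\gg w^3. \tag{13}$$

To pass from the mean to a fixed $A$, we weight the roots. Let $\phi(\lambda)=\lambda/(1+x^2)$ and

$$Z=\mathbb E\Big[\sum_{\lambda>0:\ g(\lambda)=N/\sigma^2}\phi(\lambda)e^{N\Psi(\lambda)}\ \Big|\ A\Big].$$

By (12) and (11),

$$\mathbb EZ\le2e^{\delta/2}\,\mathbb E\sum_i\phi(s_i)=2e^{\delta/2}N\ell\,\mathbb E\operatorname{Im}v_N(s_*+i\ell)=O(1).$$

Let $J_\pm$ be the interval between $\mu+1$ and the extreme eigenvalue at the edge $s_\pm$. On the event $|\chi|\le R$, concavity, (13) and (9) give

$$N\Psi(\lambda)\ge\frac{w^3}3-w\chi+cw(\chi-x)-O(1)\qquad(\lambda\in J_\pm).$$

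Hence $\phi e^{N\Psi}\ge c_R\,e^{w^3/3-w\chi}$ throughout $J_\pm$. Since $\chi$ and $Z$ are tight,

$$\mathbb E[\text{number of roots in }J_\pm\mid A]\le O_P(1)\,e^{-w_\pm^3/3+w_\pm\chi_\pm}. \tag{14}$$

With probability tending to one the first gap lies in $J_-$, so (14) bounds $q_-$. All gaps lie in $J_-\cup J_+$, so the sum of the two bounds (14) controls $q_+$. In this sum the upper edge dominates, because $w_-=(s_+/s_-)^{1/3}w_+$. This proves the upper bound in (5).

### 3.3 Lower bound in Theorem 1

**A test point.** We work on the event that $|\chi|\le R-2$ and the outermost gap has length at least $2\ell/w$. Its limiting probability is as close to one as we wish when $R$ is large. Constants below may depend on $R$.

Put $x_0=\chi-1/w$ and $\lambda_0=s_*\pm\ell x_0$. This point lies in the outermost gap, at distance $\ell/w$ from the spectrum. With $a=N/\sigma^2$ we have

$$q\ge\mathbb P(g(\lambda_0)<a\mid A).$$

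To apply Lemma 2 we need the function

$$\Lambda(t)=-\ln\mathbb E[e^{-tg(\lambda_0)}\mid A]=\frac12\sum_i\ln(1+\beta_i),\qquad\beta_i=\frac{2ts_i}{(s_i-\lambda_0)^2}.$$

For $0\le y\le8w^2$ put

$$t(y)=\lambda_0\big(1-\cos(\ell y/s_*)\big),\qquad z(y)=\lambda_0e^{i\ell y/s_*}.$$

Then $(s-\lambda_0)^2+2t(y)s=|s-z(y)|^2$ for every real $s$. Differentiating gives the exact identity

$$\frac d{dy}\Lambda(t(y))=\frac{N\ell}{s_*}\operatorname{Im}v_N(z(y)). \tag{15}$$

**The range $1\le y\le8w^2$.** Here $\ell y\to0$ and $z(y)=s_*+\ell(\pm x_0+iy)+O(\ell^2y^2)$. So $z(y)$ lies in the deterministic set $\mathcal D(\ell y)$. By Lemma 1, replacing $v_N$ by $v$ changes the integral of (15) over any part of this range by at most

$$C\int_1^{8w^2}N\ell\sup_{\mathcal D(\ell y)}|v_N-v|\,dy=O_P(\ln w).$$

We have $S(z(y))^2=4\sqrt\mu\,\ell\,(x_0\pm iy)(1+O(\ell y))$. By (9) it follows that

$$\frac{N\ell}{s_*}\operatorname{Im}v(z(y))=\operatorname{Im}\sqrt{x_0+iy}+O(N^{-1/3}y)=\sqrt{\frac y2}-\frac{x_0}{2\sqrt{2y}}+O(y^{-3/2}+N^{-1/3}y).$$

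The error term integrates to $O(1+N^{-1/3}w^4)=O(1)$.

**The range $0\le y\le1$.** At $t=t(1)\asymp\ell^2$ every $\beta_i$ is $O(w^2)$. We use the inequality $\ln(1+\beta)\le\frac\beta{1+\beta}\big(1+\ln(1+\beta)\big)$ and then (11):

$$0\le\Lambda(t(y))\le\Lambda(t(1))\le C\ln w\sum_i\frac{\beta_i}{1+\beta_i}=C\ln w\cdot\frac{2t(1)\,N\operatorname{Im}v_N(z(1))}{\operatorname{Im}z(1)}=O_P(\ln w).$$

**Conclusion.** Write $y=2u^2$. By (9), $t(y)a=u^4/w+o(1)$. Combining the two ranges gives, uniformly for $0\le u\le2w$,

$$\Lambda(t(y))-t(y)a=\frac43u^3-\frac{u^4}w-x_0u+O_P(\ln w). \tag{16}$$

Let $t$ be the value supplied by Lemma 2 for $\Gamma=g(\lambda_0)$, conditionally on $A$. We first show that $t<t_1:=t(8w^2)$ with probability tending to one.

At $u=2w$ the right side of (16) is $-\frac{16}3w^3(1+o_P(1))$, while $t_1a\sim16w^3$. So $\Lambda(t_1)\le\frac34t_1a$ with probability tending to one. The function $\Lambda$ is concave with $\Lambda(0)=0$, so $t\ge t_1$ would imply $\Lambda(t)\le\frac34ta$. Lemma 2 would then bound a probability from below by $e^{ta/4}/(1+2\sqrt{\pi ta})>1$, which is impossible.

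Thus (16) applies at $t$, and $ta\le17w^3$. For $u\ge0$,

$$\frac43u^3-\frac{u^4}w-x_0u=\frac{w^3}3-x_0u-\frac{(u-w)^2(3u^2+2uw+w^2)}{3w}\le\frac{w^3}3-x_0w+\frac{3x_0^2}{4w}.$$

Since $x_0w=\chi w-1$, Lemma 2 gives $\ln q\ge-w^3/3+w\chi-O_P(\ln w)$. This completes the proof of Theorem 1. ∎

### 3.4 The thresholds

Put $L=(3\ln K)^{1/3}$. Let $T=L(\hat w-L)$, where $\hat w$ is the value of $w_\pm$ at $\sigma=\sigma_\pm$. Theorem 2 asserts that $T-\chi\to0$ in probability.

Fix $y\in\mathbb R$ and choose $\sigma$ so that $w=L+y/L$. Since $L\to\infty$ and $L^4=O(N^{1/3})$, Theorem 1 applies. It gives

$$\ln(Kq)=L(\chi-y)+O_P(\ln L).$$

By (4), $\mathbb P(T\le y\mid A)=(1-q)^K$, which lies between $1-Kq$ and $e^{-Kq}$. So for every $\epsilon>0$,

$$\mathbb P(T\le y,\ \chi>y+\epsilon)\to0,\qquad\mathbb P(T>y,\ \chi<y-\epsilon)\to0.$$

Apply this to a finite grid of values of $y$ with mesh $\epsilon$. As $\chi$ is tight, we conclude that $\mathbb P(|T-\chi|>3\epsilon)\to0$. ∎

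### 3.5 The mean numbers

The first assertion of Theorem 3 holds because $\sigma_\pm\to0$ in probability. For the means, let $n(A)\le2N$ be the conditional mean number of roots of (3). Conditional independence gives

$$\mathbb E\,\mathcal N_{min}=\mathbb E(1+q_-)^K,\qquad\mathbb E\,\mathcal N_{st}=\mathbb E\,n(A)^K.$$

We use two known large deviation results.

**(a)** For bounded continuous $f$ and $\epsilon>0$, the probability that $|N^{-1}\sum_if(s_i)-\int f\,d\nu|>\epsilon$ is at most $e^{-cN^2}$ for large $N$ [14]. Such events can be discarded, since $(2N)^Ke^{-cN^2}\to0$.

**(b)** For fixed $k$, the $k$ largest and $k$ smallest eigenvalues jointly satisfy a large deviation principle at speed $N$. The rate is the sum of $I$ over these eigenvalues, and is infinite if one of them lies on the bulk side of its edge [15, Section 4].

The Laguerre weight in [15] corresponds to $M+1$ rows, which does not affect (b). Indeed, the two densities differ by the factor $\prod_is_i^{-1/2}$. By (a) this factor is constant up to $e^{o(N)}$, off a negligible event, when the spectrum lies in $[\epsilon,1/\epsilon]$. Under both laws the spectrum leaves that interval with probability at most $e^{-C_\epsilon N}$, where $C_\epsilon\to\infty$ as $\epsilon\to0$.

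Next let $G(\lambda)=\int s(s-\lambda)^{-2}\nu(ds)$, which is infinite on $[s_-,s_+]$. Outside this interval $G=v'$. At $\lambda=\mu+1\pm2\sqrt\mu\cosh\vartheta$ we have $v=\mp\sqrt\mu\,e^{-\vartheta}$, so $G=(e^{2\vartheta}-1)^{-1}$. Therefore

$$G>\sigma^{-2}\ \text{ on }(\lambda_-,\lambda_+),\qquad G<\sigma^{-2}\ \text{ outside }[\lambda_-,\lambda_+]. \tag{17}$$

For $\lambda_->0$ the same substitution gives
$$I(\lambda_\pm)=\int_0^\delta\frac{2\mu\sinh^2\vartheta}{\mu+1\pm2\sqrt\mu\cosh\vartheta}\,d\vartheta .$$
Hence $I(\lambda_+)<I(\lambda_-)$, and this is also true when $\lambda_-\le0$.

**Upper bounds.** Take $J=[y_-,y_+]$ with $\max(\lambda_-,0)<y_-<s_-$ and $s_+<y_+<\lambda_+$. Let $k(A)$ be the number of eigenvalues outside $J$.

By (17) and monotone convergence, each $\lambda\in J$ has an $\epsilon>0$ such that $f(s)=s(|s-\lambda|+\epsilon)^{-2}$ satisfies $\int f\,d\nu>\sigma^{-2}$. On $(\lambda-\epsilon,\lambda+\epsilon)$ we have $g\ge\sum_if(s_i)\xi_i^2$. Cover $J$ by finitely many such intervals and apply (a) and the Chernoff bound. Off a negligible set of matrices $A$, we get $g>N/\sigma^2$ on all of $J$, except with conditional probability $e^{-cN}$.

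At most $k(A)$ gaps are not contained in $J$, and the event $s_2>y_+$ is negligible by (a). Thus, off a negligible set,

$$n(A)\le2+2k(A)+2Ne^{-cN},\qquad q_-\le\mathbf 1\{s_1<y_-\}+e^{-cN}. \tag{18}$$

By (b), for fixed $k$,

$$\mathbb P(s_1<y_-)\le e^{-NI(y_-)+o(N)},\qquad \mathbb P(k(A)\ge k)\le e^{-Nk\min\{I(y_-),I(y_+)\}+o(N)}.$$

For large $k$ we need a uniform bound. Let $F(A)$ be the Euclidean distance from the vector of singular values of $A$ to the cube $[\sqrt{s_-},\sqrt{s_+}]^N$. By Mirsky's inequality, $F$ is 1-Lipschitz in the Frobenius norm. Tightness of $\chi_\pm$ gives $F=O_P(N^{-1/6})$, and clearly $F\ge c\sqrt{k(A)}$. Gaussian concentration now yields $\mathbb P(k(A)\ge k)\le e^{-cNk}$ for all $k\ge1$ and all large $N$.

It follows that the terms with $k$ above a large constant are negligible in $\sum_k(2+2k)^K\,\mathbb P(k(A)=k)$. Raise the bounds for $n(A)$ and $1+q_-$ from (18) to the power $K$ and take expectations. Letting $y_-\to\max(\lambda_-,0)$ and $y_+\to\lambda_+$ gives the upper bounds in (7) and (8).

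**Lower bounds.** The term $0$ in (7) and the term $k=0$ in (8) come from $\mathcal N_{min}\ge1$ and $\mathcal N_{st}\ge2^K$. Fix $k\ge1$ and choose points

$$\lambda_+<\lambda^{(k)}<y_k<\dots<\lambda^{(1)}<y_1<\lambda_++\epsilon.$$

Consider the event that the $k$ largest eigenvalues lie in small fixed neighbourhoods of $y_1,\dots,y_k$, and all the others lie below $(s_++\lambda_+)/2$. By (b) its probability is at least $e^{-NkI(\lambda_++\epsilon)+o(N)}$.

On this event the points $\lambda^{(m)}$ lie in $k$ different gaps, at a distance from the spectrum that is bounded below. By (a) and (17), off a negligible set, $\mathbb E[g(\lambda^{(m)})\mid A]\le N(\sigma^{-2}-c)$ for each $m$. The conditional variances are $O(N)$. By Chebyshev's inequality, all $k$ gaps are open with conditional probability $1-O(1/N)$.

Hence $n(A)^K\ge c(2+2k)^K$ on this event, and letting $\epsilon\to0$ proves (8). If $\lambda_->0$, the same argument with one eigenvalue just below $\lambda_-$ gives $(1+q_-)^K\ge c\,2^K$. This proves (7). ∎

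## 4 Open questions

We have found both trivialization thresholds of the matrix Procrustes problem and their limit laws, and shown that the mean counts detect neither. Our arguments leave the following questions open:

1. the finer fluctuations of $\sigma_\pm$ at fixed $A$, which we expect to follow a Gumbel law;
2. the thresholds when $\ln K$ is larger than $N^{1/4}$;
3. the square case $M=N$, where the spurious minima are governed by a hard edge;
4. non-Gaussian targets $B$, for which the small-ball probability behind (5) may change.
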